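# Every Local Minimum of a Convolutional ResNet Is as Good as a Linear Predictor Only above a Sharp Channel Threshold

Claude

*Autonomous unpublished manuscript*

**For a residual network $W(x+Rz(x;u))$ with an unconstrained matrix $R$, every local minimum is known to be at least as good as the best linear predictor. This article determines how far that guarantee extends when the weights of $R$ are shared. For every linear constraint on $R$, the guarantee holds exactly when the perturbable gradient basis certifies it. For a $k\times k$ convolution on $N\times N$ images with $d_y$ outputs, we prove that $(1+o(1))\,d_yN^2/\nu$ channels are necessary and sufficient. Counting parameters suggests $\nu=k^2$. The true value is $2k-1$ for circular, reflection, or replication padding, and $k^2-(k-1)^2/4$ for zero padding. A $3\times3$ kernel thus counts as 5 or 8 weights rather than 9. Below the threshold, a standard ReLU block has a differentiable local minimum that is nearly as bad as predicting zero, on data that a linear predictor fits exactly.**

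## 1 Introduction

Since neural networks can have poor local minima, one line of research asks for a modest guarantee that holds on all data: each local minimum should be as good as the global minimum of a simpler model. Kawaguchi, Huang, and Kaelbling (2019), cited below as KHK, gave a general way to obtain such guarantees. They move a local minimum in directions that preserve its predictions and collect the gradients at the resulting points. The local minimum is then optimal over the span of these gradients, the perturbable gradient basis model. Their first application follows Shamir (2018) and Kawaguchi and Bengio (2019). It shows that the local minima of a residual network (ResNet) $W(x+Rz(x;u))$ are no worse than the best linear predictor.

All three studies let every entry of $R$ vary freely. In the architecture that motivates them (He, Zhang, Ren, & Sun, 2016), $R$ is a convolution, and Kawaguchi and Bengio leave the constrained case to future work. Is the assumption only a convenience, and if not, what does it cost to remove it? This article answers both questions:

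- We characterize all linear constraints on $R$ under which the guarantee survives. No other proof method can reach a constraint that the perturbable gradient basis misses.
- For convolutions, we prove the guarantee above an explicit number of channels. That number does not depend on the sample size, the loss, or the depth of the branch $z$.
- We prove an asymptotically matching lower bound for a standard ReLU block with all of its parameters trained. The leading constant depends on the padding.

The threshold is not a question of expressivity, since $R=0$ always gives every linear predictor. It is set by filter perturbations that leave the predictions unchanged. A local minimum can be poor only if none of them opens a descent direction, and we count how many such perturbations there can be.

## 2 Preliminaries

**2.1 Problem Description.** Let $\mathcal R\subseteq\mathbb R^{d_x\times d_z}$ be a linear subspace. We study
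$$f(x;\theta)=W(x+Rz(x;u)),\qquad L(\theta)=\sum_i\lambda_i\,\ell(f(x_i;\theta),y_i).$$
Here $\theta=(W,R,u)$, $W\in\mathbb R^{d_y\times d_x}$, $R\in\mathcal R$, the sum is finite, and $\lambda_i>0$. We call $W$ the head and $z$ the branch. The branch is arbitrary unless specified. The best linear predictor has loss
$$L_{\rm lin}=\inf_{\alpha}\sum_i\lambda_i\,\ell(\alpha x_i,y_i).$$

**2.2 Notation.** Norms and inner products are Euclidean, and $[n]=\{0,\dots,n-1\}$.

In the convolutional case, $x$ has $c$ channels $x^{(1)},\dots,x^{(c)}$ on the grid $[N]^2$. The branch has $c'$ channels on the padded grid $[M]^2$, where $M=N+k-1$, and
$$(Rz)^{(j)}_p=\sum_{b=1}^{c'}\sum_{a\in[k]^2}R_{j,b,a}\,z^{(b)}_{p+a}.\tag{2.1}$$
An image on $[M]^2$ has *margin* $s$ if it vanishes on the $s$ outermost rows and columns on each side. Every image has margin $0$.

Let $\mathcal P_{a,b}$ be the polynomials of degree less than $a$ in $X$ and less than $b$ in $Y$. Write $\mathcal P_a=\mathcal P_{a,a}$ and $T^p=X^{p_1}Y^{p_2}$. We identify an array of weights with the polynomial having those coefficients, and an image $v$ with the linear functional $T^p\mapsto v_p$. Then $W$ is a $d_y\times c$ matrix $(w_{oj})$ over $\mathcal P_N$, and $R$ is a $c\times c'$ matrix over $\mathcal P_k$. The map $WR$ is their product as polynomial matrices. A *relation* of $W$ is a vector $q\in\mathcal P_k^c$ with $\sum_jw_{oj}q_j=0$ for every $o$.

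## 3 ResNets with Linearly Constrained Weights

**3.1 Assumption.** We use the same condition on the loss as KHK.

**Assumption 1.** For each target $y$, the map $q\mapsto\ell(q,y)\geq0$ is convex and differentiable.

Differentiability in $u$ is not required.

**3.2 Theory for Local Minima.** With $W'$ ranging over all heads, define
$$\mathcal S=\operatorname{span}\{W'Q:Q\in\mathcal R\},\qquad \mathcal N(W)=\{Q\in\mathcal R:WQ=0\},$$
$$\mathcal K(W)=W\mathcal R+\operatorname{span}\{W'Q:Q\in\mathcal N(W)\}\subseteq\mathcal S.$$
The optimal value of the induced linear model is
$$L^*(u)=\inf_{\alpha_w\in\mathbb R^{d_y\times d_x},\ \alpha_r\in\mathcal S}\ \sum_i\lambda_i\,\ell(\alpha_wx_i+\alpha_rz(x_i;u),y_i).\tag{3.1}$$
For unconstrained matrices and for the convolutions 2.1, $\mathcal S$ is all of $\mathbb R^{d_y\times d_z}$.

**Theorem 1.** *Let $d_x\geq2$. The following are equivalent:*

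*(a) $\mathcal K(W)=\mathcal S$ for every $W$.*

*(b) For every branch, data set, and loss satisfying assumption 1, every local minimum has $L(\theta)=L^*(u)$.*

*(c) For every branch, data set, and loss satisfying assumption 1, every local minimum has $L(\theta)\le L_{\rm lin}$.*

All proofs are in the appendix.

*3.2.1 Geometric View.* For fixed $u$, the predictions depend only on $[W,WR]$. This map is constant as $R$ moves in $R+\mathcal N(W)$. The tangent spaces along that fiber span
$$\{[\alpha,\ \alpha R+\alpha']:\alpha\in\mathbb R^{d_y\times d_x},\ \alpha'\in\mathcal K(W)\}.$$
This is the perturbable gradient basis model of the map. Condition (a) says that it contains every linear predictor $[\alpha,0]$ at every $(W,R)$. Theorem 1 shows that whenever it misses one, a poor local minimum can be placed at that point. Levin, Kileel, and Boumal (2025) prove converses of this kind for general parameterizations and cost functions. Here the cost must also be a sum over samples.

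*3.2.2 Examples.*

**Example 1: Unconstrained Weights.** Let $d_y\le d_x$. Either $W$ has rank $d_y$, so that $W\mathcal R=\mathcal S$, or $W$ has a null vector $a\neq0$, and the matrices $W'ab^\top$ span $\mathcal S$. If $d_y>d_x$, an injective $W$ has $\mathcal K(W)=W\mathcal R\neq\mathcal S$. Thus, for general convex losses, the exact range of the guarantee is $d_y\le d_x$. Trager, Kohn, and Bruna (2020) found an analogous failure for linear networks with a bottleneck.

**Example 2: Depthwise Convolutions.** Let $c'=c$, $N\geq2$, and $R_{j,b,a}=0$ for $j\neq b$. If no column of $(w_{oj})$ vanishes, then $\mathcal N(W)=0$. Hence $\dim\mathcal K(W)=ck^2<d_ycM^2=\dim\mathcal S$, and the guarantee fails for every number of channels.

## 4 Application to Convolutional ResNets

**4.1 Background.** The strongest earlier result uses two assumptions:

PA1: $\mathcal R=\mathbb R^{d_x\times d_z}$.

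PA2: $d_y\le\min\{d_x,d_z\}$.

**Proposition 1** *(Kawaguchi & Bengio, 2019; KHK, theorem 3). Under assumption 1, PA1, and PA2, every local minimum satisfies $L(\theta)=L^*(u)\le L_{\rm lin}$.*

At differentiable local minima, KHK also add the perturbable gradient basis to the model in equation 3.1. Shamir (2018) proved the inequality for $d_y=1$. Yun, Sra, and Jadbabaie (2019) treat several blocks under geometric conditions, again with fully connected matrices.

For convolutional networks, Nguyen and Hein (2018) obtain guarantees from a layer whose width grows with the sample size. Kohn, Merkh, Montúfar, and Trager (2022) and Kohn, Montúfar, Shahverdi, and Trager (2024) use polynomial multiplication to study linear convolutional networks without skip connections, where they find nonglobal local minima. We borrow that dictionary. To our knowledge, neither a guarantee nor a counterexample was known for proposition 1 with convolutional $R$.

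**4.2 Result.** For $0\le s\le k-1$, define
$$\nu=k^2-(k-1-s)^2.$$

**Theorem 2.** *Let $R$ be the convolution 2.1, let assumption 1 hold, and let $N\geq2(k-1)^2$. Suppose that every channel of the branch always has margin $s$. If*
$$\nu c\geq d_yM^2,$$
*then every local minimum satisfies $L(\theta)=L^*(u)\le L_{\rm lin}$.*

The case $N=k=1$ recovers proposition 1. The additional term of KHK can be included here too, because their lemma 3 makes the loss gradient orthogonal to it.

For the lower bound, let $k=2r+1$ and consider the *standard block*
$$f(x;\theta)=W\big(x+R\,\Pi\,\sigma(U\Pi x+\beta)\big).$$
Here $\sigma$ is the ReLU, $U$ is a $k\times k$ convolution from $c$ to $c'\geq1$ channels, and $\beta$ has one bias per hidden channel. The map $\Pi$ pads each channel by $r$ pixels on every side, in one of two ways:

- With *copy padding*, each new entry is a copy of some entry of the image. This covers circular, reflection, and replication padding. We set $s=0$, so $\nu=2k-1$.
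- With *zero padding*, the new entries vanish. We set $s=r$, so $\nu=k^2-r^2$.

For the squared loss, let $L_0=\sum_i\lambda_i\|y_i\|^2$ be the loss of predicting zero.

**Theorem 3.** *Consider the standard block with $N>k$ and the squared loss. Put*
$$n_*=\left\lceil\frac{(N-k+1)^2-1}{\nu}\right\rceil\quad\text{for copy padding},$$
$$n_*=(d+1)\left\lfloor\frac{(N-k-(r+1)d)^2}{\nu d+k^2}\right\rfloor\quad\text{for zero padding},$$
*where $d\geq1$ is any integer with $(r+1)d<N-k$. Let $\epsilon\in(0,1)$.*

*(a) If $c\le d_yn_*$, there is a data set with $L_{\rm lin}=0$ and a differentiable local minimum with $L(\theta)\geq(1-\epsilon)L_0>0$.*

*(b) If $c\le d_y\lfloor(N-k-1)/k\rfloor^2$, there is a nonempty open set of data sets, each having $L_{\rm lin}\le\epsilon L_0$ and a differentiable local minimum with $L(\theta)\geq(1-\epsilon)L_0>0$.*

Let $c^*(N)$ be the least integer with the following property: for all $c\geq c^*(N)$, all data, and all losses satisfying assumption 1, no local minimum of the standard block is worse than $L_{\rm lin}$.

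**Corollary 1.** *For fixed odd $k$, as $N\to\infty$,*
$$c^*(N)=\frac{d_yN^2}{2k-1}+O(d_yN)\quad\text{for copy padding},$$
$$c^*(N)=\frac{d_yN^2}{k^2-r^2}+O(d_yN^{3/2})\quad\text{for zero padding}.$$

| Kernel | Weights $k^2$ | $\nu$, zero padding | $\nu$, copy padding |
|---|---|---|---|
| $3\times3$ | 9 | 8 | 5 |
| $5\times5$ | 25 | 21 | 9 |
| $7\times7$ | 49 | 40 | 13 |

The dependence on padding is visible at ordinary sizes. Take $N=32$, $k=3$, $d_y=1$, and $145\le c\le180$. With circular padding, the block has a local minimum worse than a linear predictor on some data set. With zero padding, it has none on any data set.

**4.3 Proof Idea.** For $c\geq d_y\lceil M/k\rceil^2$, almost every head satisfies $W\mathcal R=\mathcal S$. Indeed, monomial heads can cover $[M]^2$ by translates of $[k]^2$, and surjectivity is a Zariski-open condition. The difficulty lies in exceptional heads, whose many relations make $W\mathcal R$ small.

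Each relation is also a perturbation in the sense of KHK. At a poor local minimum, its filters must therefore annihilate a nonzero image, namely a block of the loss gradient. The next lemma limits how many relations can do so.

**Lemma 1.** *Let $N\geq2(k-1)^2$, and let $g$ be a nonzero image on $[M]^2$ with margin $s\le k-1$. Suppose that $g(q_j\mathcal P_N)=0$ for every relation $q$ of $W$ and every $j$. Then the relations of $W$ form a space of dimension at most $(k-1-s)^2c$.*

Each channel thus contributes on average at least $\nu$ dimensions to the range of $q\mapsto Wq$, which gives theorem 2. The proof uses a resultant, a classical tool in multichannel deconvolution (Harikumar & Bresler, 1999).

For theorem 3, we build heads that nearly attain this bound. We then use a training image that the residual branch cancels and that the head ignores. Its prediction changes only to second order, so the remaining samples can hold the parameters in place.

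## 5 Conclusion

The ResNet guarantee of KHK extends to a constrained matrix exactly when their perturbation method proves it. For convolutions, this requires a number of channels proportional to the number of pixels times the number of outputs. We determined the leading constant for both kinds of padding.

The results have limits. Like proposition 1, they concern a fully connected head and a matrix $R$ that feeds it directly. They describe the landscape and do not say which minima gradient descent reaches. Stability under perturbation of the data is proved only up to about $d_yN^2/k^2$ channels. Between that number and the threshold, poor minima occur only at exceptional heads, and we do not claim that they are stable.

## Appendix: Proofs of Theoretical Results

**A.1 Proof of Theorem 1.** We begin with the perturbation argument, which is due to Laurent and von Brecht (2018), Kawaguchi and Bengio (2019), and KHK.

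**Lemma 2.** *Let assumption 1 hold, and let $\theta$ be a local minimum. Put*
$$\delta_i=\lambda_i\nabla_q\ell(f(x_i;\theta),y_i),\qquad G=\sum_i\delta_i\,z(x_i;u)^\top.$$
*Then $G\perp W\mathcal R$, and $GQ^\top=0$ for all $Q\in\mathcal N(W)$. If $G\perp\mathcal S$, then $L(\theta)=L^*(u)$.*

**Proof of Lemma 2.** Keep $u$ fixed, and let $G_x=\sum_i\delta_ix_i^\top$. Stationarity in $R$ gives $G\perp W\mathcal R$. Stationarity in $W$ gives $G_x+GR^\top=0$.

For $Q\in\mathcal N(W)$ and small $\epsilon>0$, the point $(W,R+\epsilon Q)$ has the same predictions and lies in the neighborhood where $\theta$ is minimal. It is therefore a local minimum with the same $\delta_i$. Hence $G_x+G(R+\epsilon Q)^\top=0$, and so $GQ^\top=0$.

Note that $\langle G,W'Q\rangle=\langle GQ^\top,W'\rangle$. If $G\perp\mathcal S$, this gives $GR^\top=0$ and hence $G_x=0$. The gradient $(G_x,G)$ of the convex objective in equation 3.1 at $(W,WR)$ is then orthogonal to the feasible subspace, so that point is optimal. □

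**Proof of Theorem 1.** Lemma 2 gives $G\perp\mathcal K(W)$, so (a) implies (b). Setting $\alpha_r=0$ shows that (b) implies (c).

Now suppose that $\mathcal K(W)\neq\mathcal S$. Choose a matrix $G\perp\mathcal K(W)$ that is not orthogonal to $\mathcal S$, and choose $R\in\mathcal R$ with $GR^\top\neq0$. Let $\Gamma=[-GR^\top,G]$. For $(W',R')$ near $(W,R)$, put
$$\Delta=[W',W'R']-[W,WR].$$
Since $G\perp W\mathcal R$,
$$\langle\Gamma,\Delta\rangle=\langle G(R'-R)^\top,\,W'-W\rangle.$$
The linear map $Q\mapsto GQ^\top$ vanishes on $\mathcal N(W)$, so $\|GQ^\top\|\le C\|WQ\|$ on $\mathcal R$. Also, $W(R'-R)=(W'R'-WR)-(W'-W)R'$ has norm $O(\|\Delta\|)$. Therefore
$$|\langle\Gamma,\Delta\rangle|=O(\|\Delta\|^2).\tag{A.1}$$
We have $\langle\Gamma,[W,WR]\rangle=0$ and $GR^\top\neq0$. So there is a $W^*$ such that $E=[W^*,0]-[W,WR]$ satisfies $\langle\Gamma,E\rangle=1$.

Call a matrix $v\xi^\top$ *admissible* if the first $d_x$ coordinates of $\xi$ are not all zero. We claim that the admissible matrices in $E^\perp$ span $E^\perp$. Because $d_x\geq2$, every $v\xi^\top\in E^\perp$ is admissible or is a difference of two admissible members of $E^\perp$. For the latter, add and subtract $v\xi'^\top$ with $\xi'=(x',0)\neq0$ and $v^\top E\xi'=0$. A matrix $H$ orthogonal to all these therefore satisfies $H\xi\in\mathbb RE\xi$ for every $\xi$. Then $H=DE$ for a linear map $D$ on the range of $E$ that preserves every line. Such a map is a scalar, which proves the claim.

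Let $\Phi(\Delta)=\sum_l\langle S_l,\Delta\rangle^2$, where $(S_l)$ is an admissible basis of $E^\perp$. The quadratic form $\Phi+\langle\Gamma,\cdot\rangle^2$ is positive definite. Equation A.1 thus gives $|\langle\Gamma,\Delta\rangle|\le C'(\Phi(\Delta)+\langle\Gamma,\Delta\rangle^2)$. Hence $|\langle\Gamma,\Delta\rangle|\le2C'\Phi(\Delta)$ for $(W',R')$ close to $(W,R)$. Define
$$J(\Delta)=4C'\|E\|^2\,\Phi(\Delta)+\big\|\Delta-\|E\|^2\,\Gamma\big\|^2.$$
Then $J(\Delta)\geq J(0)$ for those $(W',R')$, whereas $J(E)=J(0)-\|E\|^2$.

It remains to realize $J$ as a training loss. Expand the last norm in an orthonormal basis of admissible matrices, obtained from a generic orthonormal basis of $\mathbb R^{d_x+d_z}$. Then
$$J([\alpha_w,\alpha_r]-[W,WR])=\sum_i\big(v_i^\top(\alpha_wx_i+\alpha_rz_i)-t_i\big)^2,$$
with all $x_i\neq0$. Rescaling each $(x_i,z_i)$, and $v_i$ inversely, makes the $x_i$ distinct. Take a fixed polynomial branch with $z(x_i)=z_i$, targets $y_i=(v_i,t_i)$, and $\ell(q,(v,t))=(v^\top q-t)^2$. Then $(W,R)$ is a local minimum that is worse than the linear predictor $W^*$. Thus (c) fails. □

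**A.2 Proof of Lemma 1.** We work over $\mathbb C$, which changes no dimension. Let $\Sigma_{a,b}$ be the space of relations with entries in $\mathcal P_{a,b}$, for $a,b\le k$. We may assume that $\Sigma_{k,k}\neq0$. Then $k\geq2$, since a nonzero constant filter would force $g=0$. In particular, $N\geq k$. Put $n=2(k-1)^2\le N$.

*Step 1: There is a nonzero $\rho\in\mathbb C[X]$ of degree at most $n$ with $g(\rho\,\mathcal P_{M-n,M})=0$.*

Dividing a nonzero relation by the greatest common divisor of its entries gives a relation $q$ whose entries have no common factor. Multiply $q$ by the power of $Y$ that makes its largest $Y$-degree equal to $k-1$. The result is a relation, and we let $P$ be one of its entries of that degree.

For each irreducible factor of $P$, the linear combinations of the entries of $q$ that it divides form a proper subspace. Some combination $P'$ is therefore coprime to $P$. By hypothesis, $g(P\mathcal P_N)=g(P'\mathcal P_N)=0$.

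Over the field $\mathbb C(X)$, consider the map $(F,F')\mapsto FP+F'P'$ on pairs of polynomials of $Y$-degree less than $k-1$. It is injective, since a kernel element has $P\mid F'$. Its matrix is square of size $2k-2$, with entries of $X$-degree at most $k-1$. Its determinant $\rho$ is thus nonzero and has degree at most $n$. The adjugate matrix gives
$$\rho Y^j=F_jP+F_j'P',\qquad 0\le j\le2k-3,$$
where $F_j,F'_j$ have $X$-degree at most $n-k+1$ and $Y$-degree at most $k-2$.

Multiply by $X^iY^{j'}$ with $i\le M-n-1$ and $j'\le N-k+1$. The cofactors remain in $\mathcal P_N$, and $j+j'$ takes every value up to $M-1$. This proves step 1.

*Step 2: Restriction to a line.*

For $\chi\in\mathbb C\cup\{\infty\}$, define the *slice* of $F\in\mathcal P_{a,b}$ at $\chi$. It is $F(\chi,Y)$ for finite $\chi$, and the coefficient of $X^{a-1}$ for $\chi=\infty$. Put $D_\chi=X-\chi$ and $D_\infty=1$. The kernel of slicing is $D_\chi\mathcal P_{a-1,b}$.

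Up to a constant, $\rho=D_{\chi_1}\cdots D_{\chi_n}$. Define
$$g_i(F)=g(D_{\chi_1}\cdots D_{\chi_i}F),\qquad F\in\mathcal P_{M-i,M}.$$
Since $g_0\neq0$ and $g_n=0$, some $i<n$ has $g_i\neq0$ and $g_{i+1}=0$. Let $\chi=\chi_{i+1}$. Then $g_i$ is slicing at $\chi$ followed by a nonzero functional $h$ on polynomials in $Y$ of degree less than $M$. The margin of $g$ gives $h(Y^j)=0$ for $j<s$ and for $j\geq M-s$.

Let $\mathcal A$ be the span of the slices at $\chi$ of all entries of members of $\Sigma_{k,k}$. Put $e=0$ for finite $\chi$, and $e=N-i-1\geq0$ for $\chi=\infty$. For $j'<N$, the polynomial $D_{\chi_1}\cdots D_{\chi_i}X^eY^{j'}$ lies in $\mathcal P_N$. Hence $g_i(q_jX^eY^{j'})=0$ for every relation $q$. It follows that
$$h(FY^{j'})=0\qquad\text{for all }F\in\mathcal A,\ j'<N.$$

Thus $\mathcal A$ lies in the kernel of the matrix $(h(Y^{j'+a}))_{j'\in[N],\,a\in[k]}$. Let $j_0$ be the first index with $h(Y^{j_0})\neq0$. The antidiagonal $j'+a=j_0$ has $\min\{k,N,j_0+1,M-j_0\}\geq s+1$ cells. Its rows and columns form a nonsingular triangular submatrix. Therefore
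$$\dim\mathcal A\le k-1-s.\tag{A.2}$$

*Step 3: Counting.*

For $a,b\le k$, slicing maps $\Sigma_{a,b}$ into $\mathcal A^c$. When $\chi=\infty$, this follows by first multiplying by $X^{k-a}$. The kernel of this map is $D_\chi\Sigma_{a-1,b}$, because the polynomial ring has no zero divisors.

Suppose that an entry of some $q\in\Sigma_{a,s+1}$ has a nonzero slice $F$. Since $q,Yq,\dots,Y^{k-1-s}q$ are relations, $\mathcal A$ contains the $k-s$ independent polynomials $F,YF,\dots,Y^{k-1-s}F$. This contradicts equation A.2. Hence $\dim\Sigma_{a,s+1}=\dim\Sigma_{a-1,s+1}$ for all $1\le a\le k$, and so $\Sigma_{k,s+1}=0$. The hypotheses are symmetric in $X$ and $Y$, so $\Sigma_{s+1,k}=0$ as well.

Finally, equation A.2 gives
$$\dim\Sigma_{a,k}\le\dim\Sigma_{a-1,k}+(k-1-s)c.$$
Summing over $a=s+2,\dots,k$ proves the lemma. □

**A.3 Proof of Theorem 2.** By lemma 2, it suffices to show that $G=0$. Write $G$ as an array of images $g_{ob}$, indexed by outputs $o$ and hidden channels $b$. Each is a linear combination of channels of the branch, so each has margin $s$.

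Suppose that $g_{o_0b}\neq0$. Apply lemma 2 to convolutions $Q$ whose only nonzero column is column $b$, equal to some $q\in\mathcal P_k^c$.

The condition $G\perp W\mathcal R$ says that the nonzero functional $(g_{ob})_o$ annihilates the range of
$$\mathcal P_k^c\to\mathcal P_M^{d_y},\qquad q\mapsto Wq.$$
So this map is not surjective. If $q$ is a relation, the condition $GQ^\top=0$ says that $g_{o_0b}(q_jT^p)=0$ for all $j$ and all $p\in[N]^2$. By lemma 1, the map then has rank at least
$$k^2c-(k-1-s)^2c=\nu c\geq d_yM^2.$$
It is therefore surjective, a contradiction. □

**A.4 Proof of Theorem 3.** Let $t=s+1$ and $\omega=e^{\mathrm i\pi/(M-s)}$. Define
$$\psi(X)=\prod_{l=0}^{s}(X-\omega^{s-2l}),\qquad \mu_n=\prod_{l=0}^{s-1}\sin\frac{\pi(n-l)}{M-s}.$$
The polynomial $\psi$ is real and has degree $t$. Let $I$ be the ideal generated by $A=\psi(X)$ and $B=\psi(Y)$.

Expanding the sines shows that $\mu_n$ is a linear combination of the sequences $\omega^{(s-2l)n}$. Hence the functional $\mu(T^p)=\mu_{p_1}\mu_{p_2}$ on $\mathbb R[X,Y]$ vanishes on $I$. For $n\in[M]$, the number $\mu_n$ is positive if $s\le n<M-s$ and is zero otherwise. For $s=0$, it is identically one. The image $v_p=\mu(T^{p+(r,r)})$ on $[N]^2$ is therefore positive, and under either padding,
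$$(\Pi v)_p=\mu(T^p)\qquad\text{for all }p\in[M]^2.\tag{A.3}$$

Call a list $\bar w_1,\dots,\bar w_n\in\mathcal P_{N-k+1}$ *blind* if it satisfies two conditions:

H1: Every $\bar w_l$ lies in $I$ and vanishes at $(1,1)$.

H2: If $\sum_lq_l\bar w_l=0$ with all $q_l\in\mathcal P_k$, then all $q_l\in I$.

Sublists of a blind list are blind. No member is zero, because $1\notin I$.

**Lemma 3.** *There is a blind list of length $n_*$. There is also one of length $\lfloor(N-k-1)/k\rfloor^2$ that has no nonzero relation.*

**Proof of Lemma 3.** By repeated division with remainder, the products $T^aA^iB^{i'}$ with $a\in[t]^2$ and $i,i'\geq0$ form a basis of $\mathbb R[X,Y]$. Call $i+i'$ the *level*. The products of positive level span $I$.

*Copy padding.* Here $A=X-1$ and $B=Y-1$. Sort the polynomials $A^iB^{i'}$ with $(i,i')\in[N-k+1]^2\setminus\{(0,0)\}$ by level modulo $\nu=2k-1$. Take $n_*$ of them from the largest class. They satisfy H1.

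A member of $\mathcal P_k$ involves only the levels $0,\dots,2k-2$. In a relation, the terms whose level lies in the chosen class are thus exactly the terms $q_l(1,1)\bar w_l$. These are multiples of distinct basis elements, so they all vanish. This proves H2.

*Zero padding.* Let $\mathcal E=\sum_{i=0}^d\mathcal P_kA^iB^{d-i}$. If $\sum_iq_iA^iB^{d-i}=0$, comparing terms of level $d$ shows that every $q_i\in I$.

Conversely, choose any $F_1,\dots,F_d\in\mathcal P_{k-t}$ and put $F_0=F_{d+1}=0$. Then $q_i=AF_{i+1}-BF_i$ is such a relation, and it determines the $F_i$. Hence
$$\dim\mathcal E\le(d+1)k^2-d(k-t)^2=\nu d+k^2.$$

Put $N'=N-k-td$. Choose $N'^2$ points of $\mathbb R^2$, and form $\lfloor N'^2/(\nu d+k^2)\rfloor$ disjoint groups of $\nu d+k^2$ points among them. For a generic choice, evaluation at all the points is bijective on $\mathcal P_{N'}$, and evaluation on each group is injective on $\mathcal E$. Indeed, each of these finitely many conditions defines a nonempty Zariski-open set.

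Let $H_l\in\mathcal P_{N'}$ interpolate the indicator of group $l$. If $\sum_le_lH_l=0$ with $e_l\in\mathcal E$, then $e_l$ vanishes on group $l$, and so $e_l=0$. It follows that the $n_*$ polynomials
$$(X-1)A^iB^{d-i}H_l\in\mathcal P_{N-k+1},\qquad 0\le i\le d,$$
form a blind list.

*No relations.* Take $(X-1)AX^{ki}Y^{ki'}$ for $0\le i,i'<\lfloor(N-k-1)/k\rfloor$. These lie in $\mathcal P_{N-k+1}$ because $t\le k$. They have no nonzero relation because the corresponding translates of $[k]^2$ are disjoint. □

**Proof of Theorem 3.** We use a small parameter $\tau\in(0,1]$. Constants $C$ do not depend on $\tau$, although neighborhoods of $\theta$ may.

*Step 1: The point $\theta$.*

Take a blind list from lemma 3. Assign each channel $j$ to one output $o(j)$, with $o(1)=1$. Also give it a member $\bar w$ of the list, using each member at most once per output. Define the head $W_0$ by $w_{o(j),j}=(XY)^r\bar w$, with all other entries zero. Let $x_0$ be the input with first channel $v$ and all other channels zero.

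For a column of filters $Q\in\mathcal P_k^c$, three facts hold.

1. We have $\|W_0Q\Pi\|=\|W_0Q\|$. Each entry of $W_0Q$ has the form $(XY)^rF$ with $F\in\mathcal P_N$, so it is supported on the unpadded pixels.
2. We have $\|Q\Pi v\|\le C\|W_0Q\|$. If $W_0Q=0$, then H2 puts every entry $q_j$ of $Q$ in $I$. Equation A.3 then gives $(Q\Pi v)^{(j)}_p=\mu(q_jT^p)=0$. So the linear map $Q\mapsto Q\Pi v$ factors through $Q\mapsto W_0Q$.
3. We have $W_0x_0=0$. Moreover, $W_0Q\Pi v'=0$ whenever $v'_p=\mu(qT^p)+\beta'$ for some polynomial $q$ and constant $\beta'$. The first claim holds because $\mu(I)=0$. For the second, each output equals $\mu(qF)+\beta'F(1,1)$ with $F$ as in fact 1, and this vanishes by H1.

Define $\theta$ as follows. The head is $W=\tau W_0$. The first hidden channel copies the first input channel, with center tap one and all other taps and the bias zero. Its outgoing filters are $Q=(-(XY)^r,0,\dots,0)$. Every other hidden channel has zero filters and bias $-1$. With $\mathbf e_1$ the first output direction,
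$$f(x;\theta)=\tau W_0x-\tau\langle w_{11},\sigma(x^{(1)})\rangle\,\mathbf e_1,\qquad x_0+Q\Pi v=0.$$

*Step 2: The prediction at $x_0$ changes only to second order.*

We will use finitely many inputs whose first channels have no zero entry. For $\theta'$ near $\theta$, their activation patterns are unchanged, and all hidden channels but the first are off. In particular, $L$ will be smooth near $\theta$.

By positive homogeneity, we may rescale the first hidden channel so that its center tap on $x^{(1)}$ equals one. This operation is continuous at $\theta$ and preserves $f$. The remaining *reduced parameters* are $W'$, the outgoing filters $Q'$, and the vector $u'$ of the channel's other taps and bias. At $\theta$, the last vector is zero.

Let $\zeta'_p(x)$ be the channel's preactivation at pixel $p$, and let $V'=W'Q'\Pi$, with columns $V'_p$. Unprimed symbols refer to $\theta$. On our inputs,
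$$f(x;\theta')=W'x+\sum_p\mathbb 1\{x^{(1)}_p>0\}\,V'_p\,\zeta'_p(x).$$

Let $\mathcal F$ be the space of tuples $\phi=(\phi_*,(\phi_p)_p)$ of the following form. The function $\phi_*$ is linear. The function $\phi_p$ is affine and involves only the at most $k^2$ pixels read by the window at $p$. Write
$$\phi(x)=\phi_*(x)+\sum_p\mathbb 1\{x_p^{(1)}>0\}\,\phi_p(x).$$
The network defines one such tuple per output. Let $\eta$ be the Euclidean distance between the coefficients of these tuples at $\theta'$ and at $\theta$. Then $\|W'-W\|\le\eta$.

We have $V_p=-\tau(w_{11})_p\mathbf e_1$. Fix a pixel $p^*$ in the support of $w_{11}$. Its window contains no padding. Shrink the neighborhood so that
$$\|V'_{p^*}\|\geq\tau/C,\qquad\|V'\|\le C\tau,\qquad\|Q'\|\le C.$$
The coefficients of $V'_{p^*}\zeta'_{p^*}$ include $V'_{p^*}u'^\top$, which is zero at $\theta$. Hence $\|u'\|\le C\eta/\tau$. The identity
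$$(V'_p-V_p)\zeta_p=(V'_p\zeta'_p-V_p\zeta_p)-V'_p(\zeta'_p-\zeta_p)$$
then gives $\|V'-V\|\le C\eta$. Also,
$$V'-V=(W'-W)Q'\Pi+\tau W_0(Q'-Q)\Pi.$$
Using fact 1, we obtain
$$\|W'-W\|\le\eta,\qquad\|u'\|\le C\eta/\tau,\qquad\|W_0(Q'-Q)\|\le C\eta/\tau.\tag{A.4}$$

At $x_0$, every pixel is active. By equation A.3, the hidden image $v'_p=\zeta_p'(x_0)$ has the form in fact 3. The input to the head is
$$S=x_0+Q'\Pi v'=(Q'-Q)\Pi v+Q'\Pi(v'-v).$$
Fact 2 and equation A.4 give $\|S\|\le C\eta/\tau$. Fact 3 gives $W_0S=0$. Therefore
$$\|f(x_0;\theta')\|=\|(W'-W)S\|\le C\eta^2/\tau.\tag{A.5}$$

*Step 3: The data.*

Choose a linear function $\kappa(x)$ of the first channel with $\kappa(x_0)=1$. Require its $N^2$ coefficients to be nonzero, with at least two of each sign.

Consider the $N^2+1$ open regions in which the first channel is negative everywhere, or is positive at exactly one pixel and negative elsewhere. The function $\kappa$ takes both signs in each region. So each region contains finitely many points that affinely span the hyperplane $\ker\kappa$. List all these points as $\bar x_1,\dots,\bar x_m$.

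Suppose that $\phi\in\mathcal F$ vanishes at every $\bar x_i$. Then $\phi_*$ and every $\phi_p$ vanish on $\ker\kappa$, so they are multiples of $\kappa$. Since $\phi_p$ involves at most $k^2<N^2$ pixels, $\phi_p=0$. If also $\phi(x_0)=0$, then $\phi=0$. Evaluation at $x_0,\bar x_1,\dots,\bar x_m$ is thus injective on $\mathcal F$.

On the region containing $\bar x_i$, the equation
$$\kappa(x)+\tau\langle w_{11},\sigma(x^{(1)})\rangle=0$$
is linear. Let $x_i$ be the orthogonal projection of $\bar x_i$ onto the corresponding hyperplane. As $\tau\to0$, we have $x_i\to\bar x_i$. For small $\tau$, each $x_i$ therefore stays in its region, and
$$\|\phi\|^2\le C\sum_{i=0}^m\phi(x_i)^2\qquad\text{for all }\phi\in\mathcal F.\tag{A.6}$$

Define the targets by the linear rule
$$y_i=\tau W_0x_i+\kappa(x_i)\mathbf e_1.$$
Then $L_{\rm lin}=0$ and $y_0=\mathbf e_1$. For $i\geq1$, we have $y_i=f(x_i;\theta)=O(\tau)$. Give $x_0$ weight one and all other samples an integer weight $\Lambda$, chosen below. Equivalently, repeat each of them $\Lambda$ times. Since $f(x_0;\theta)=0$, we have $L(\theta)=1$.

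*Step 4: Local minimality.*

Put $\gamma=\|f(x_0;\theta')\|$ and $\Phi=\sum_{i\geq1}\|f(x_i;\theta')-y_i\|^2$. Equations A.5 and A.6 give
$$\eta^2\le C(\gamma^2+\Phi),\qquad\gamma\le C_1(\gamma^2+\Phi)/\tau,$$
with $C_1$ independent of $\tau$. Near $\theta$, we have $\gamma\le\tau/(2C_1)$, and hence $\gamma\le2C_1\Phi/\tau$. With $\Lambda=\lceil4C_1/\tau\rceil+1$,
$$L(\theta')\geq1-2\gamma+\Lambda\Phi\geq1+\Phi.$$
Thus $\theta$ is a local minimum. Finally, $L_0=1+O(\Lambda\tau^2)=1+O(\tau)$. Taking $\tau$ small gives $L(\theta)>(1-\epsilon)L_0$, which proves (a).

*Step 5: Stability.*

For (b), use the list without relations. If $\Phi=0$ near $\theta$, then $\gamma=0$, and hence $\eta=0$. Since $W_0$ now has no nonzero relation, equation A.4 shows that the reduced parameters equal those of $\theta$. So $\theta$ is a strict local minimum in the reduced parameters.

Choose a small closed ball in these parameters on which no preactivation vanishes and on whose boundary the loss exceeds one. As the inputs and targets are perturbed, the loss on this ball varies continuously in the uniform norm. For every sufficiently small perturbation, it therefore has an interior minimizer with value close to one.

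This point is a differentiable local minimum in all parameters, because the other hidden channels remain off and rescaling does not change $f$. The value $L_0$ and the loss of the original linear rule also vary continuously. This proves (b). □

**A.5 Proof of Corollary 1.** For large $N$, theorems 2 and 3 give
$$d_yn_*<c^*(N)\le\lceil d_yM^2/\nu\rceil.$$
The right side is $d_yN^2/\nu+O(d_yN)$. For copy padding, $n_*=N^2/\nu-O(N)$. For zero padding, the choice $d=\lfloor\sqrt N\rfloor$ gives $n_*=N^2/\nu-O(N^{3/2})$. □
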